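# Robust convergence of the redistributed proximal bundle algorithm to nonstationary points of a piecewise affine function

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoseini Monjezi and Nobakhtian established stationarity results for the redistributed proximal bundle algorithm on locally Lipschitz functions, assuming that the convexification parameters remain bounded. We show that this assumption cannot be removed, even for piecewise affine functions and even if a null set of starting points is discarded. We consider the algorithm with a constant proximal parameter and the smallest admissible convexification parameter. For each choice of its constants we construct a coercive piecewise affine function on $\mathbb R^3$ on which the serious iterates converge linearly to a point that is not Clarke stationary. No cut is ever deleted. The failure persists for an open set of starting points, for every perturbation of the function with a sufficiently small Lipschitz constant, and for every choice of subgradients.

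**Keywords** Proximal bundle method · Nonconvex optimization · Convexification parameter · Piecewise affine function · Counterexample

## 1 Introduction

We are concerned with the problem

$$\min\ f(x),\qquad x\in\mathbb R^n, \tag{1}$$

in which $f$ is locally Lipschitz and is accessed through its value and one subgradient at each trial point.

The redistributed bundle method of Hare and Sagastizábal [6] builds a cutting-plane model of $f+\frac{\eta_k}{2}\|\cdot-x^l\|^2$. Here $x^l$ is the latest serious iterate, and the convexification parameter $\eta_k$ is computed from the bundle. For lower-$C^2$ functions this parameter stays bounded [6]. Its boundedness is an assumption in the later analyses of lower-$C^1$ functions [7], regular functions [8] and arbitrary locally Lipschitz functions [9]. The support offered for the assumption in [9] is numerical, and includes runs from random starting points. On the other side, Wang and Petra [12] observed large values of $\eta_k$ on an upper-$C^2$ problem. Other bundle methods need no such assumption: downshifted cuts cover lower-$C^1$ and upper-$C^1$ functions [4], and line searches cover semismooth functions [11].

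One may therefore hope to drop the assumption from [9] for simple functions, for almost every starting point, or after a generic perturbation. We show that it cannot be dropped even under all three restrictions together. We use the parameter rules implemented in [9] and construct a piecewise affine function on $\mathbb R^3$ that has the form

$$\psi(w)-s,\qquad (w,s)\in\mathbb R^2\times\mathbb R,$$

on a cube. The cube thus contains no stationary point. Nevertheless the serious iterates converge to one of its interior points, and the predicted decrease tends to zero. The same happens for all nearby starting points and all nearby functions in the Lipschitz seminorm.

The mechanism is a cycle of three iterations. Two null steps produce cuts whose slopes in $w$ are almost opposite. After convexification, these cuts form a barrier across the descent direction, and the next serious step goes only halfway to it. Each cycle divides the step length by about four and multiplies $\eta_k$ by about four. The main difficulty is to keep these two rates in balance under perturbations, and we prove that the iteration itself restores the balance.

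The prototype for such examples is Wolfe's [13], in which steepest descent jams at a kink. Asl and Overton [1] proved a similar failure of the gradient method on a convex function of the form displayed above, and Xie [14] gives examples for BFGS. Accumulating subgradients is the classical remedy for jamming, but here jamming occurs although all subgradients are kept. The counterexamples for the subgradient method in [3] and for a line search in [5] use functions with infinitely many oscillations. A contracting cycle that survives perturbations also appears in Li's example [10] for stochastic subgradient methods, where the limit is Clarke stationary. We know of no published example in which the redistributed method fails from an open set of starting points.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\partial f$ for the Clarke subdifferential [2]. A point $x$ is stationary if $0\in\partial f(x)$. Piecewise affine functions are continuous and have finitely many pieces.

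Section 2 recalls the algorithm. Section 3 contains the construction and the main theorem.

## 2 The proximal bundle algorithm

Fix $\mu>0$, $\omega>0$ and $m_L\in(0,1)$. Each bundle point $P$ carries a subgradient $\xi_P\in\partial f(P)$ and the linearization $L_P(y):=f(P)+\langle\xi_P,y-P\rangle$. The latest serious iterate $X=x^l$, called the center, is one of the bundle points. At iteration $k$ put

$$\eta_k:=\max\Big\{\max_{P\ne X}q_P,\ \omega\Big\}+\omega,\qquad q_P:=\frac{2\,(L_P(X)-f(X))}{\|P-X\|^2}. \tag{2}$$

The cut of $P$ is the affine function

$$\ell_P(y):=L_P(y)-\frac{\eta_k}{2}\big(\|y-P\|^2-\|y-X\|^2\big), \tag{3}$$

and the model is $M^k:=\max_P\ell_P$. Expanding the squares gives the model (3) of [9].

**Algorithm 1**

1. Choose $x^1=y_1$ and $\mathrm{tol}\ge0$. Start with the bundle $\{y_1\}$ and $k=l=1$.
2. Compute $\eta_k$ from (2), and let $y_{k+1}$ minimize $M^k(y)+\frac\mu2\|y-x^l\|^2$. Put $v_{k+1}:=M^k(y_{k+1})-f(x^l)$. Stop if $-v_{k+1}\le\mathrm{tol}$.
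3. Add $y_{k+1}$ to the bundle. If $f(y_{k+1})\le f(x^l)+m_Lv_{k+1}$, make a serious step: put $x^{l+1}:=y_{k+1}$ and increase $l$ by one. Otherwise the step is null.
4. Increase $k$ by one and return to Step 2.

**Remark 1** This is Algorithm 1 of [9] with a constant proximal parameter and with equality in its rule (4), as in the experiments of that paper. Theorem 3 of [9] says that, when the initial level set is bounded, all accumulation points of an infinite serious sequence are stationary. It is proved under the standing assumption [9, Remark 1] that $\{\eta_k\}$ is bounded.

By (2) we have $M^k(X)=f(X)$, so $v_{k+1}<0$ whenever $y_{k+1}\ne X$. We identify trial points through the differences $\varphi_P:=\ell_P-\ell_X$.

**Lemma 1** *Let $I$ be a set of bundle points. Suppose that $\varphi_P(y)=0$ for $P\in I$ and $\varphi_P(y)\le0$ for all other bundle points. Suppose also that*

$$\xi_X+\mu(y-X)+\sum_{P\in I}\lambda_P\nabla\varphi_P=0,\qquad \lambda_P\ge0,\qquad \sum_{P\in I}\lambda_P\le1. \tag{4}$$

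*Then $y_{k+1}=y$ and $v_{k+1}=\langle\xi_X,y-X\rangle$.*

*Proof* Give the cut $\ell_X$ the weight $1-\sum\lambda_P$. Then (4) is the optimality condition of the strictly convex subproblem, and $M^k(y)=\ell_X(y)$. □

## 3 The counterexample

Write points of $\mathbb R^3$ as $y=(w,s)$ with $w\in\mathbb R^2$. We use a parameter $\varepsilon>0$ that is sufficiently small in terms of $\mu,\omega,m_L$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ and are uniform in everything except $\mu,\omega,m_L$. Put

$$\tau:=\varepsilon^{3/2},\qquad K:=\varepsilon^{-3},\qquad D:=\varepsilon^2,\qquad 8\gamma:=1+\frac{584\,\varepsilon+32672\,\tau}{81}. \tag{5}$$

For $j\in\mathbb Z$ let

$$e_j:=\big(\cos\tfrac{j\pi}2,\ \sin\tfrac{j\pi}2\big),\qquad c_j:=-\gamma(e_j+\varepsilon e_{j-1}).$$

Since $e_{j-2}=-e_j$, we have

$$c_j+\gamma e_j+\gamma\varepsilon e_{j-1}=0,\qquad c_{j-1}+\gamma(1+\varepsilon^2)e_{j-1}+\varepsilon c_j=0. \tag{6}$$

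For an interval $J$ define the sector $C_i(J):=\{r(e_i+\lambda\varepsilon e_{i+1}):r>0,\ \lambda\in J\}$, and let

$$J_X:=(-0.55,-0.45),\qquad J_F:=(-0.4,-0.3),\qquad J_G:=(0.6,0.7).$$

Set

$$\psi(w):=\begin{cases}0,& w\in C_i(J_X),\\ K\langle c_{i+2},w\rangle,& w\in C_i(J_F),\\ K\langle e_i,w\rangle,& w\in C_i(J_G).\end{cases}$$

Extend $\psi$ continuously by making it linear on each of the twelve sectors between these twelve. Finally put

$$g(w,s):=\psi(w)-s,\qquad \Omega:=\{y:\|y\|_\infty<3D/2\}.$$

Until the end of Lemma 2, assume that $f=f_0+h$, where $f_0$ is locally Lipschitz, $f_0=g$ on $\Omega$, and $h$ is Lipschitz of rank $\varepsilon$.

We say that a point $P$ *has slope* $a\in\mathbb R^2$ if $f_0(w,s)=K\langle a,w\rangle-s$ near $P$. In that case $\xi_P=(Ka,-1)+\zeta_P$ with $\|\zeta_P\|\le\varepsilon$. A bundle point $P$ is *masked* if

$$L_P(y)<\inf_\Omega f-KD\qquad\text{for all }y\in\overline\Omega .$$

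Suppose that the bundle contains, besides the center $X$, three points $F^-,G^-,G^{--}$ with slopes $c_{j-1},e_{j-1},e_{j-2}$. Define

$$d:=\frac{8s(F^-)+s(G^-)-9s(X)}{18},\qquad u:=\frac{\langle e_{j-2},w(X)\rangle}{8},\qquad t:=\frac{u^2}{d^2},$$

and the scaled coordinates $W:=w/u$ and $S:=(s-s(X))/d$. Thus $8S(F^-)+S(G^-)=18$. We abbreviate $\varepsilon':=\varepsilon/81$ and $t':=t/81$. The bundle is a *configuration of order $j$* if the following conditions hold.

- **(C1)** $-D<s(X)<s(X)+\frac54d<\frac32D$ and $\tau/2<t<2\tau$.
- **(C2)** $w(X)\in C_{j-2}(J_X)$.
- **(C3)** $|S(G^-)-2+256\varepsilon'+15360t'|<\varepsilon^{5/3}$ and $|S(G^{--})-6|<\varepsilon^{3/4}$.
- **(C4)** $\|W(F^-)+\frac{64}3e_{j-1}\|<\varepsilon^{1/4}$, $\|W(G^-)-32e_{j-1}\|<\varepsilon^{1/4}$ and $\|W(G^{--})\|<200$.
- **(C5)** Every other bundle point $P$ is either masked, or satisfies $S(P)\notin(-1,5)$ and has a slope of norm at most $S(P)^2/100$.

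These conditions imply that $d<2D$, that $X\in\Omega$ has slope $0$, and that $W(X)=8e_{j-2}+O(\varepsilon)$.

**Lemma 2** *Let $\varepsilon$ be sufficiently small and $\mathrm{tol}=0$. From a configuration of order $j$, Algorithm 1 makes two null steps and then a serious step. The three trial points lie in $\Omega$, and in these iterations*

$$\eta_k\ge \frac{2K\sqrt t}{5d},\qquad 0<-v_{k+1}\le2d.$$

*The result is a configuration of order $j+1$, whose center $X^+$ and scale $d^+$ satisfy*

$$s(X^+)-s(X)=\big(\tfrac12+O(\varepsilon)\big)d,\qquad d^+=\big(\tfrac14+O(\varepsilon)\big)d .$$

*Proof* Put $H:=2Ku/d^2=2K\sqrt t/d$, $\theta:=\eta_k/H$ and $r(y):=\|y-X\|/d$. Note that $d/(Ku)=O(\varepsilon^{9/4})$ and $\omega/H=O(\varepsilon^2)$. For a bundle point $P$ let

$$\Pi_P(y):=\frac{\|y-P\|^2-\|y-X\|^2}{d^2}=S(P)\big(S(P)-2S\big)+t\big(\|W-W(P)\|^2-\|W-W(X)\|^2\big).$$

If $P\neq X$ has slope $a$, then (2) and (3) give

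$$\frac{\varphi_P(y)}{Ku}=\langle a,W\rangle-\theta\,\Pi_P(y)+E_P(y),\qquad \frac{q_P}{H}=\frac{\langle a,W(X)\rangle+E_P(X)}{r(P)^2}, \tag{7}$$

where

$$E_P(y):=\frac{h(P)-h(X)+\langle\zeta_P,y-P\rangle-\langle\zeta_X,y-X\rangle}{Ku}.$$

The function $E_P$ is affine, and $|E_P(y)|\le\varepsilon^2(r(P)+r(y))$.

*Step 1: the points in (C5) have no effect.* Each of the three candidate trial points below will satisfy

$$0.22\le\theta\le1.1,\qquad \|W\|\le8.1,\qquad 0<S\le1.01. \tag{8}$$

By (C1), such a point $y$ lies in $\Omega$.

If $P$ is masked, then $q_P<0$ and

$$\ell_P(y)\le L_P(y)+2Ku<f(X)-2d\le\ell_X(y),$$

because $2Ku+2d<KD$.

If $P$ is an unmasked point in (C5), then $r:=r(P)\ge|S(P)|\ge1$ and

$$\Pi_P(y)\ge r^2-2S(P)S-O(\sqrt\tau)\,r\ge r^2/2 .$$

Hence (7) gives $\varphi_P(y)/(Ku)\le(0.081-0.11+O(\varepsilon^2))r^2<0$ and $q_P\le0.09H$.

*Step 2: the active cuts.* In each iteration we apply Lemma 1 to three points $P_1,P_2,P_3$. By (6), their slopes $a_i$ satisfy $\sum\pi_ia_i=0$ with the weights in the table. Here $F$ and $G$ are the first two trial points. We verify in Steps 3 and 4, before they are used, that they have slopes $c_j$ and $e_j$, bounded $W$, and $S=1+O(\varepsilon)$.

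| Trial point | $P_1,P_2,P_3$ | $\pi_1,\pi_2,\pi_3$ |
|---|---|---|
| $F$ | $F^-,\ G^-,\ G^{--}$ | $1,\ \gamma,\ \gamma\varepsilon$ |
| $G$ | $F^-,\ G^-,\ F$ | $1,\ \gamma(1+\varepsilon^2),\ \varepsilon$ |
| $X^+$ | $F,\ G,\ G^-$ | $1,\ \gamma,\ \gamma\varepsilon$ |

The gradient of $\varphi_{P_i}/(Ku)$ with respect to $(W,S)$ is $(a_i,2\theta S(P_i))+O(\tau)$. As $\varepsilon\to0$, the vectors $(a_i,S(P_i))$ tend to vectors of the form $(-e/8,\sigma)$, $(e,\sigma)$, $(a,\sigma')$. Here $e$ is a unit vector, $\sigma\in\{1,2\}$, and $a\ne0$ is orthogonal to $e$. These limits are linearly independent. Thus, for $\theta$ as in (8), the matrix of the three gradients has a bounded inverse. The equations $\varphi_{P_i}(y)=0$ therefore have a unique solution, and its scaled coordinates are bounded. This solution is our candidate.

At the candidate, the gradient of $d^{-1}\big(\ell_X(y)+\frac\mu2\|y-X\|^2\big)$ with respect to $(W,S)$ is $(O(\tau),-1+O(\varepsilon))$. Consequently the equation in (4) has the solution

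$$\lambda_{P_i}=\frac{d}{Ku}\big(\kappa\pi_i+O(\tau)\big),\qquad \kappa=\frac{1+O(\varepsilon)}{2\theta\sum_i\pi_iS(P_i)} .$$

These multipliers are positive, since $\pi_i\ge\varepsilon/8$ and $\tau=o(\varepsilon)$. Their sum is less than one. So the candidate is the next trial point, provided that (8) holds and the remaining cuts not covered by Step 1 lie below $\ell_X$ there.

By (7), the candidate satisfies

$$\langle a_i,W\rangle=\theta\,\Pi_{P_i}+O(\varepsilon^2),\qquad i=1,2,3. \tag{9}$$

Hence $\sum\pi_i\Pi_{P_i}=O(\varepsilon^2)$. Both $S(P_1)$ and $S(P_2)$ equal $\sigma+O(\varepsilon)$. It follows that $S=\sigma/2+O(\varepsilon)$ and that $\Pi_{P_1}$ and $\Pi_{P_2}$ are $O(\varepsilon)$. Since $\pi_2=1/8+O(\varepsilon)$, we obtain

$$\tfrac19\big(8\Pi_{P_1}+\Pi_{P_2}\big)=-\tfrac89\,\pi_3\Pi_{P_3}+O(\varepsilon^2). \tag{10}$$

Below, $\doteq$ denotes equality up to $O(\varepsilon^{7/4})$, and

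$$\beta:=\tfrac89\big(\tfrac{16}3\big)^2+\tfrac19\,8^2=\tfrac{2624}{81}.$$

At a point with $S=1+O(\varepsilon)$ and $W=ze_{j-2}+O(\varepsilon^{3/4})$, $|z|\le8$, conditions (C3) and (C4) give

$$\tfrac19\big(8\Pi_{F^-}+\Pi_{G^-}\big)\doteq4-4S+t\,(16\beta+16z-64). \tag{11}$$

*Step 3: the first null step.* By (7), $q_{G^{--}}/H=2/9+O(\varepsilon^{3/4})$, while $q_{F^-}/H$ and $q_{G^-}/H$ are $O(\varepsilon)$. Together with Step 1, this gives $\theta=2/9+O(\varepsilon^{3/4})$.

At the candidate $F$ we have $\Pi_{G^{--}}=24+O(\varepsilon^{3/4})$. So (9) yields

$$W(F)=\tfrac{16}3e_{j-2}+O(\varepsilon^{3/4}).$$

Thus (8) holds, and $F$ is the trial point. The right side of (10) is $\doteq-8\varepsilon/3$, and (11) with $z=16/3$ gives

$$S(F)\doteq1+54\varepsilon'+10928t'. \tag{12}$$

By (C3) and (12), $\Pi_{G^-}(F)=2(-256-108)\varepsilon'+O(\tau)$. Hence (9) gives

$$\frac{\langle e_{j-1},W(F)\rangle}{\langle e_{j-2},W(F)\rangle}=\Big(-\frac{91}{243}+o(1)\Big)\varepsilon .$$

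So $w(F)\in C_{j-2}(J_F)$, and $F$ has slope $c_j$. The step is null, because $f(F)-f(X)=(\frac23+o(1))Ku-O(d)>0$.

*Step 4: the second null step.* The maximum in (2) is now attained at $F$. Since $\langle c_j,W(X)\rangle=8\gamma+O(\varepsilon^2)$, we get

$$\theta\doteq\frac{8\gamma}{S(F)^2+(8/3)^2t}\doteq8\gamma\,(1-108\varepsilon'-22432t'). \tag{13}$$

At the candidate $G$ we have $\Pi_F=-1+O(\varepsilon)$. So (9) yields

$$W(G)=8e_j+O(\varepsilon).$$

Thus (8) holds. The one remaining cut satisfies $\varphi_{G^{--}}(G)/(Ku)=-8-24+o(1)<0$, so $G$ is the trial point. The right side of (10) is $\doteq8\varepsilon/9$, and (11) with $z=-8$ gives

$$S(G)\doteq1-18\varepsilon'+6608t'. \tag{14}$$

Now $\Pi_{G^-}(G)=2(-256+36)\varepsilon'+O(\tau)$. Since $e_{j+1}=-e_{j-1}$,

$$\frac{\langle e_{j+1},W(G)\rangle}{\langle e_j,W(G)\rangle}=\Big(\frac{55}{81}+o(1)\Big)\varepsilon .$$

So $w(G)\in C_j(J_G)$, and $G$ has slope $e_j$. The step is null, because $f(G)-f(X)=(8+o(1))Ku-O(d)>0$.

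*Step 5: the serious step.* We have $q_G<0$, so (13) remains valid. At the candidate $X^+$ we have $S=\frac12+O(\varepsilon)$ and $\Pi_{G^-}=2+O(\varepsilon)$. So (9) yields

$$W(X^+)=2e_{j-1}+O(\varepsilon).$$

Thus (8) holds. The two remaining cuts satisfy

$$\frac{\varphi_{F^-}(X^+)}{Ku}=-\tfrac14-2+o(1)<0,\qquad \frac{\varphi_{G^{--}}(X^+)}{Ku}=-30+o(1)<0,$$

so $X^+$ is the trial point. By (12) and (14),

$$\bar S:=\tfrac19\big(8S(F)+S(G)\big)\doteq1+46\varepsilon'+10448t'.$$

Equation (10) reads $\bar S(\bar S-2S)+t(\beta-64)\doteq-2\varepsilon/9$. Therefore

$$S(X^+)\doteq\tfrac12+32\varepsilon'+3944t'. \tag{15}$$

Consequently $\Pi_G(X^+)=(-18-64)\varepsilon'+O(\tau)$, and

$$\frac{\langle e_j,W(X^+)\rangle}{\langle e_{j-1},W(X^+)\rangle}=\Big(-\frac{41}{81}+o(1)\Big)\varepsilon .$$

So $w(X^+)\in C_{j-1}(J_X)$, which is (C2) for order $j+1$.

Put $\Delta:=s(X^+)-s(X)$, so that $\|X^+-X\|\le2\Delta$. Both $X$ and $X^+$ have slope $0$. Hence

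$$f(X^+)-f(X)\le-(1-2\varepsilon)\Delta,\qquad v_{k+1}\ge-(1+2\varepsilon)\Delta .$$

For small $\varepsilon$ the step is therefore serious. The asserted bounds on $\eta_k$ and $v_{k+1}$ follow from (8) and Lemma 1.

*Step 6: the new configuration.* Its distinguished points are $F,G,G^-$, and we mark its scales and coordinates by a plus sign. From (15),

$$\frac{d^+}{d}=\frac{\bar S-S(X^+)}2\doteq\tfrac14\,(1+28\varepsilon'+13008t'). \tag{16}$$

By (C3), (C4) and (15),

$$\begin{aligned}\Pi_{G^-}(X^+)&=2-3(256\varepsilon'+15360t')-4(32\varepsilon'+3944t')+(900-68)t+O(\varepsilon^{5/3})\\&=2-896\varepsilon'+5536t'+O(\varepsilon^{5/3}).\end{aligned}$$

Moreover, (9) gives $u^+/u=\theta\,\Pi_{G^-}(X^+)/8+O(\varepsilon^2)$, which is $\frac14+O(\varepsilon)$. Combining this with (13), (16) and (5), we obtain

$$\sqrt{t^+/t}=8\gamma\,(1-584\varepsilon'-32672t')+O(\varepsilon^{5/3})=1+\frac{32672}{81}(\tau-t)+o(\tau). \tag{17}$$

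This relation keeps the two scales in balance. It shows that $t^+/t=1+O(\tau)$, that $t^+>t$ if $t\le\frac34\tau$, and that $t^+<t$ if $t\ge\frac32\tau$. Hence $\tau/2<t^+<2\tau$. Also

$$s(X)<s(X^+)<s(X^+)+\tfrac54d^+<s(X)+\tfrac54d, \tag{18}$$

so (C1) holds.

Next, since $t^+-t=O(\tau^2)$,

$$S^+(G)=2+\frac d{d^+}\big(S(G)-\bar S\big)\doteq2-256\varepsilon'-15360\,\frac{t^+}{81},\qquad S^+(G^-)=6+O(\varepsilon).$$

The errors are $o(\varepsilon^{5/3})$ and $o(\varepsilon^{3/4})$ respectively, which proves (C3). Condition (C4) follows from

$$W^+(F)=-\tfrac{64}3e_j+O(\varepsilon^{3/4}),\qquad W^+(G)=32e_j+O(\varepsilon),\qquad \|W^+(G^-)\|=128+o(1).$$

Finally, $S^+=(4+O(\varepsilon))(S-\frac12+O(\varepsilon))$. Thus every point that satisfied (C5) still does. The points $X,F^-,G^{--}$ have $S^+=-2,\,6,\,22$ up to $o(1)$, and their slopes have norms $0,\ \frac18+o(1),\ 1$. They also satisfy (C5). □

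It remains to reach a configuration from a bundle with one point. Three auxiliary null steps will steer the algorithm to the three points that are needed.

**Lemma 3** *Let $\varepsilon$ be sufficiently small. There are a point $X_0\in\Omega$, a number $\delta\in(0,\varepsilon]$ and a piecewise affine function $f_0$, equal to $g$ on $\Omega$ and to $\|\cdot\|_\infty$ outside a bounded set, with the following property. If $f-f_0$ is Lipschitz of rank $\delta$, $\|x^1-X_0\|<\delta$ and $\mathrm{tol}=0$, then the first six steps of Algorithm 1 are null and produce a configuration of order $0$.*

*Proof* Put $u:=\sqrt\tau D$, $H:=2Ku/D^2$ and $b:=(32\varepsilon+1920\tau)/81$. Define

$$\begin{aligned}X_0&:=\big(8u(e_{-2}-0.5\varepsilon e_{-1}),\ 0\big),& T_1&:=\big(u(e_{-2}+0.65\varepsilon e_{-1}),\ 6D\big),\\ T_2&:=\big(\tfrac{64}3u(e_{-3}-0.35\varepsilon e_{-2}),\ (2+b)D\big),& T_3&:=\big(32u(e_{-1}+0.65\varepsilon e_0),\ (2-8b)D\big).\end{aligned}$$

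Near these four points we prescribe $f_0=g$. Then $g(X_0)=0<g(T_i)$. With $X=X_0$ and $(G^{--},F^-,G^-)=(T_1,T_2,T_3)$, the slopes are as required and (C1)–(C4) hold with $j=0$, $d=D$ and $t=\tau$.

We first construct the run for $f=f_0$ and $x^1=X_0$. Its trial points will be $Z_1,T_1,Z_2,T_2,Z_3,T_3$, and each $Z_i$ will be masked. Masked points have $q_P<0$. So (2) gives the value $2\omega$ until $T_1$ enters the bundle. From then on, by (7), it gives the value $\hat\eta:=q_{T_1}+\omega=(\frac29+o(1))H$.

For the parameter $\hat\eta$, formula (7) shows that

$$\frac{\varphi_{T_1}(T_i)}{Ku}=-\tfrac29\cdot12+o(1)<0\quad(i=2,3),\qquad \frac{\varphi_{T_2}(T_3)}{Ku}=-4+\tfrac29\cdot4+o(1)<0. \tag{19}$$

Let $Q(y):=-s+\frac\mu2\|y-X_0\|^2$ and $n_i:=-\nabla Q(T_i)=(0,0,1)+O(D)$. Since $D=\varepsilon^2$,

$$\langle n_i,y-T_i\rangle<0\qquad\text{if }y\in\overline\Omega\text{ or }y=T_p\text{ with }p>i. \tag{20}$$

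Suppose that the bundle consists of $X_0$ and the points $Z_p,T_p$ with $p<i$. Suppose also that every cut except $\ell_{X_0}$ lies strictly below $\ell_{X_0}$ at $T_i$. This is vacuous for $i=1$. Let $\eta$ be the current parameter and $Z_i$ the next trial point.

The objective of the subproblem is at least $Q$ everywhere and equals $Q$ near $T_i$. As $n_i\ne0$, we get $Q(Z_i)<Q(T_i)$. Convexity of $Q$ then gives $\langle n_i,Z_i-T_i\rangle>0$. In particular, $Z_i\notin\overline\Omega$.

Near $Z_i$ we prescribe $f_0$ to be the affine function

$$A_i(y):=-s+\Gamma_i\langle n_i,y-T_i\rangle+\frac\eta2\big(\|y-Z_i\|^2-\|y-X_0\|^2\big).$$

By (20) and the preceding inequality, we can choose $\Gamma_i\ge1$ so large that:

- $A_i(Z_i)>0$;
- $Z_i$ is masked;
- for the parameter $\hat\eta$, we have $\varphi_{Z_i}(T_p)<0$ for all $p>i$.

The step to $Z_i$ is then null and leaves $\eta$ unchanged. In the next iteration $\varphi_{Z_i}(y)=\Gamma_i\langle n_i,y-T_i\rangle$. Lemma 1 with $I=\{Z_i\}$ and $\lambda_{Z_i}=1/\Gamma_i$ shows that the trial point is $T_i$. This step is also null. By (19) and the choice of the $\Gamma_p$, the induction continues up to $i=3$.

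The six trial points are distinct. Indeed, once one of them is in the bundle, its cut is positive at that point, whereas the model is negative at each subsequent trial point.

We have therefore prescribed $f_0$ consistently on $\overline\Omega$ and on six small closed cubes, and these seven sets can be taken pairwise disjoint. Put $f_0:=\|\cdot\|_\infty$ outside a large open cube containing them. Triangulate the closure of the large cube compatibly with all prescribed pieces, assign arbitrary values to the free vertices, and interpolate affinely. This defines $f_0$, and its run from $X_0$ reaches a configuration of order $0$.

Now perturb $X_0$ and $f_0$. We may assume $h(X_0)=0$, where $h=f-f_0$. The parameter (2) and the solution of the subproblem depend continuously on the bundle data as long as the other bundle points differ from the center. Also, $f_0$ is affine near each of the seven points. By induction, the data of the first six iterations tend to the unperturbed data as $\delta\to0$, uniformly in $x^1$, $h$ and the choice of subgradients. The null-step tests, the masking inequalities and (C1)–(C4) are open conditions. They therefore persist for small $\delta$. □

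**Theorem 1** *Let $\mu>0$, $\omega>0$ and $m_L\in(0,1)$. There exist a piecewise affine function $f_0:\mathbb R^3\to\mathbb R$, an open cube $\Omega$, a point $X_0\in\Omega$ and constants $\delta,C>0$ with the following property. Suppose that $f-f_0$ is Lipschitz of rank $\delta$ and $\|x^1-X_0\|<\delta$. Run Algorithm 1 on $f$ from $x^1$, with $\mathrm{tol}=0$ and arbitrary Clarke subgradients. Then:*

1. *$f$ is Lipschitz, its level sets are bounded, and $\operatorname{dist}(0,\partial f(y))\ge\frac12$ for all $y\in\Omega$.*
2. *After six null steps, the algorithm repeats the pattern null, null, serious forever.*
3. *The serious iterates stay in $\Omega$ and converge to a point $x^*\in\Omega$, with $\|x^l-x^*\|\le C\,3^{-l}$. In particular, $x^*$ is not stationary.*
4. *Every iteration with center $x^l$ satisfies $\eta_k\ge3^l/C$ and $0<-v_{k+1}\le C\,3^{-l}$.*

*Proof* Fix $\varepsilon<\frac12$ small enough for Lemmas 2 and 3, and take $f_0,X_0,\delta$ from Lemma 3.

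The function $f$ is Lipschitz. It is coercive because $\delta<1/\sqrt3$. On $\Omega$, every element of $\partial f_0$ has last coordinate $-1$. By the sum rule [2], every element of $\partial f$ there has last coordinate at most $-1+\delta$. This proves assertion 1.

Lemmas 3 and 2 give assertion 2. They also give, for every $j\ge0$, a configuration of order $j$ with center $x^{j+1}$ and scale $d_j\le2D\,3^{-j}$. By (18), the intervals $[s(x^{j+1}),\,s(x^{j+1})+\frac54d_j]$ are nested, and by (C1) they lie in $(-D,\frac32D)$. Let $s^*$ be their common point. Since $\|w(x^{j+1})\|\le d_j$, assertion 3 holds with $x^*=(0,0,s^*)$.

Assertion 4 follows from Lemma 2 and $t>\tau/2$, after enlarging $C$ to cover the first six iterations. □

**Remark 2** The theorem applies to $f_0+\langle p,\cdot\rangle$ for all $\|p\|\le\delta$. So the boundedness assumption cannot be replaced by excluding a null set of starting points and linear perturbations. A positive tolerance does not help either. By assertion 4, the algorithm then stops after finitely many steps, at a center where every subgradient has norm at least $\frac12$.

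**Remark 3** The active cuts and the cut that determines $\eta_k$ always belong to the nine most recent bundle points. The run is therefore the same under any deletion rule that keeps those points. This includes the window of $n+50$ points used in the experiments of [9]. Lemma 2 uses only an upper bound on the proximal parameter, so after the sixth iteration this parameter may vary arbitrarily in $(0,\mu]$.

**Remark 4** The function $f_0$ depends on $\mu$, $\omega$ and $m_L$. Its Lipschitz constant is large, and we have not estimated $\delta$. The theorem thus limits what can be proved about the algorithm, but it does not measure how often the failure occurs on standard test problems. We leave open whether a piecewise affine function of two variables can cause failure from an open set of starting points.
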